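# A Uniform Error Bound from the Generalized Polyak–Łojasiewicz Condition for Minimax Optimization with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the strength of the generalized Polyak–Łojasiewicz constraint qualification (GPŁCQ), which underlies the analysis of penalty methods for minimax optimization with coupled constraints (MCC). The condition was designed so that the gradient in the outer variable can compensate for a degenerate inner problem. We prove that such compensation cannot occur on a whole inner feasible set: there, GPŁCQ is equivalent to an error bound in the inner variable alone, locally uniform in the outer variable. It therefore makes the value function Lipschitz continuous, and it characterizes the optimal rate of the quadratic penalty approximation. At interior points of the outer domain we obtain a Robinson–Ursescu theorem for nonconvex graphs, with a dimension-free constant whose exponential growth rate is sharp. At boundary points, we show that the constant must depend on the dimension.

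## 1. Introduction

In this paper, we study the stability of the inner problem in minimax optimization with coupled constraints (MCC),

$$\min_{x\in X}\varphi(x),\qquad \varphi(x):=\max_{y\in\Theta(x)}f(x,y),\qquad \Theta(x):=\{y\in Y: c(x,y)\le 0\}. \tag{1}$$

The sets $X$ and $Y$ are convex and compact, $f$ is concave in $y$, $c$ is convex in $y$, and every $\Theta(x)$ is nonempty. Nothing is assumed convex in $x$.

The algorithm SPACO (Anonymous, 2026; see Cao et al., 2026, for an expanded account) replaces $\varphi$ by the smooth function

$$\varphi_{\rho,\sigma}(x):=\max_{y\in Y}\Big\{f(x,y)-\frac\rho2\|[c(x,y)]_+\|^2-\frac\sigma2\|y\|^2\Big\}. \tag{2}$$

Its analysis uses two separate hypotheses. Lower semicontinuity of $\varphi$ gives convergence of minimizers, and GPŁCQ gives convergence of stationary points.

GPŁCQ bounds the constraint violation by a projected-gradient residual in both $x$ and $y$. Cao et al. (2026, Remark 2.10) present it as a weakening of the condition that uses the $y$-residual only. They also show that GPŁCQ at a single point does not imply lower semicontinuity of $\varphi$ (their Remark 3.5). This raises the following question:

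**If GPŁCQ holds at every feasible point, can the inner problem still be unstable?**

The usual route from a Polyak–Łojasiewicz inequality to an error bound follows a descent path of the violation. That route is closed here. Such a path changes $x$, whereas stability requires restoring feasibility with $x$ fixed. Moreover, the $x$-part of the GPŁCQ residual measures how fast the violation can be *increased*.

Nevertheless, the answer is no. Our proof applies the smoothing (2) to a projection problem and compares the resulting distance function with cones of growing slope. If the distance grew too fast, the contact points would approach the vertex from too many separated directions.

### 1.1. Contribution

**Equivalence with a Uniform Error Bound.** GPŁCQ on $\{x^*\}\times\Theta(x^*)$ is equivalent to the estimate $\operatorname{dist}(y,\Theta(x))\le\kappa\|[c(x,y)]_+\|$ near that set, and to the condition with the $x$-residual deleted (Theorem 2.4). This holds for continuously differentiable data and at every $x^*\in X$, including boundary points.

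**Consequences for the Smooth Approximation.** When GPŁCQ holds at all feasible points, the lower semicontinuity assumption is redundant, $\varphi$ is Lipschitz, and (2) converges uniformly at rate $O(1/\rho+\sigma)$. When GPŁCQ holds only at the inner maximizers, lower semicontinuity already forces local Lipschitz continuity.

**Sharp Dimension-Free Estimate.** In the interior of $X$ we bound the Lipschitz modulus of $\Theta$ by a multiple of $e^H$, where $H$ is the product of the qualification constant, the smoothness constant and a diameter. A system with one bilinear and two affine constraints attains the bound up to a factor $O(H)$.

### 1.2. Related Work

The uniform error bound is also called Robinson stability or R-regularity. It follows from the Mangasarian–Fromovitz condition in $y$ (Robinson, 1976a), and from constant rank conditions in $y$ combined with inner semicontinuity (Minchenko & Stakhovski, 2011; Bednarczuk et al., 2020). Closest to our setting, Mehlitz & Minchenko (2022, Theorem 3.3) prove it for locally bounded systems that are convex in $y$. They assume the relaxed constant positive linear dependence condition for the $y$-gradients on the whole of $\Theta(x^*)$. Gfrerer & Mordukhovich (2017, Theorem 3.3) characterize it through inner semicontinuity, subregularity in $y$ and uniformly bounded multipliers. These criteria assume regularity in $y$, whereas we deduce it.

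Regularity in both variables is used by Gfrerer & Outrata (2016), who derive the Aubin property from joint metric subregularity. They also require solvability of the linearized system in every parameter direction and a directional coderivative condition. Corollary 2.5 shows that, for (1), nonemptiness of $\Theta(x)$ can replace both requirements. For convex graphs, stability at interior points is the theorem of Robinson (1976b) and Ursescu (1975). Without a parameter, the equivalence of the Polyak–Łojasiewicz qualification and the error bound is established by Andreani et al. (2025).

Our proofs borrow three ideas. Estimating the multipliers of a projection problem follows Minchenko & Stakhovski (2011). Comparison with cones comes from the theory of Lipschitz extensions (Crandall et al., 2001). Counting the scales at which new behavior can appear is in the spirit of Cheeger & Naber (2013).

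## 2. Uniform Error Bound under GPŁCQ

The results of this section are proved in Appendix A. The following assumption is in force throughout.

**Assumption 2.1.** The sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are nonempty, convex and compact. The function $f$ and the finitely many functions $c_i$ are continuously differentiable near $X\times Y$. For each $x\in X$, $f(x,\cdot)$ is concave on $Y$, each $c_i(x,\cdot)$ is convex on $Y$, and $\Theta(x)\neq\emptyset$.

Norms are Euclidean or operator norms, and $B_R(z)$ is a closed ball. We write $\mathcal P$ for projections and $\mathcal N$ for normal cones. Let $G$ bound the norm of the Jacobian of $c$ on $X\times Y$. Let $\omega$ be a nondecreasing modulus of continuity of the partial Jacobian $J_xc$ on $X\times Y$, with $\omega(t)\to0$ as $t\to0$.

### 2.1. Constraint Qualification Conditions

Put $r(x,y):=\|[c(x,y)]_+\|$ and $p:=r^2/2$. The function $r$ is $G$-Lipschitz and convex in $y$. Where $r>0$ it is differentiable, and there we define the *minimax slope*

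$$s(x,y):=\Big(\operatorname{dist}\big(\nabla_xr,\mathcal N_X(x)\big)^2+\operatorname{dist}\big(-\nabla_yr,\mathcal N_Y(y)\big)^2\Big)^{1/2}.$$

**Definition 2.2.** Each condition below holds at a feasible pair $(x^*,y^*)$ if its inequality is satisfied, with some positive constants, for all $(x,y)\in X\times Y$ near that pair.

1. *GPŁCQ:*
$$\sqrt p\le\frac\gamma\beta\Big\|\big(x-\mathcal P_X(x+\beta\nabla_xp),\ y-\mathcal P_Y(y-\beta\nabla_yp)\big)\Big\|.$$
2. *Slope condition:* $s\ge1/\mu$ whenever $r>0$.
3. *Uniform error bound:* $\operatorname{dist}(y,\Theta(x))\le\kappa\, r(x,y)$.
4. *Inner PŁ condition:* $\sqrt p\le\frac\gamma\beta\|y-\mathcal P_Y(y-\beta\nabla_yp)\|$.

The signs in condition 1 are those of Cao et al. (2026, Definition 2.9), and they match descent–ascent on the objective in (2). Definition 2.8 of Anonymous (2026) prints the opposite signs. The two versions agree in the interior of $X\times Y$.

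### 2.2. Equivalence of the Conditions

**Definition 2.3.** A nonempty compact convex set $S\subset\Theta(x^*)$ is *approachable* if $\min_{y\in\Theta(x)}\operatorname{dist}(y,S)\to0$ as $x\to x^*$ in $X$.

The whole set $\Theta(x^*)$ is always approachable. Indeed, if $x_k\to x^*$, any points $y_k\in\Theta(x_k)$ have all their accumulation points in $\Theta(x^*)$. A singleton $\{y^*\}$ is approachable exactly when $\Theta$ is inner semicontinuous at $(x^*,y^*)$.

**Theorem 2.4.** *Let $x^*\in X$ and let $S\subset\Theta(x^*)$ be approachable, for instance $S=\Theta(x^*)$. If one of the four conditions in Definition 2.2 holds at every point of $\{x^*\}\times S$, then all four do.*

In the interior of $X$ the sign of the $x$-residual plays no role. The theorem can then be stated in terms of the ordinary error bound for the set $\Gamma:=\{(x,y)\in X\times Y:c(x,y)\le0\}$.

**Corollary 2.5.** *Let $x^*\in\operatorname{int}X$. Suppose that each point of $\{x^*\}\times\Theta(x^*)$ has a neighborhood in $X\times Y$ on which*

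$$\operatorname{dist}((x,y),\Gamma)\le\kappa' r(x,y) \tag{3}$$

*for some $\kappa'$. Then the uniform error bound holds at all these points, and $\Theta$ is Lipschitz near $x^*$ in the Hausdorff metric.*

Thus, if feasibility can be restored at linear cost by moving both variables, it can be restored at linear cost by moving $y$ alone. The finite-dimensional Robinson–Ursescu theorem corresponds to the case where $Y$ is a compact convex graph with points $(z,w)$ and $c=(x-z,\,z-x)$.

### 2.3. Consequences for the Smooth Approximation

**Corollary 2.6.** *The function $\varphi$ is Lipschitz near $x^*$ in each of the following cases:*

1. *$\varphi$ is lower semicontinuous at $x^*$, and GPŁCQ holds at $(x^*,y)$ for every inner maximizer $y$;*
2. *GPŁCQ holds at $(x^*,y)$ for every $y\in\Theta(x^*)$.*

Case 1 covers the hypotheses of the necessary optimality conditions of Cao et al. (2026, Theorems 3.11 and 3.13).

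For the global statement, let $G_f:=\max_{X\times Y}\|\nabla f\|$ and $D_Y:=\max_Y\|y\|$, and let $y^*_{\rho,\sigma}(x)$ be the maximizer in (2).

**Corollary 2.7.** *The following are equivalent.*

1. *GPŁCQ holds at every feasible pair.*
2. *For some $\kappa>0$, $\operatorname{dist}(y,\Theta(x))\le\kappa r(x,y)$ on $X\times Y$.*
3. *For some $\kappa>0$, $\varphi_{\rho,0}-\varphi\le\kappa^2/(2\rho)$ on $X$ for all $\rho>0$ and all objectives $f=\langle b,y\rangle$ with $\|b\|=1$.*

*In this case, for any objective satisfying Assumption 2.1, $\varphi$ is $G_f(1+\kappa G)$-Lipschitz. Moreover, for all $x\in X$ and $\rho,\sigma>0$,*

$$-\frac{\sigma D_Y^2}2\le\varphi_{\rho,\sigma}(x)-\varphi(x)\le\frac{\kappa^2G_f^2}{2\rho},\qquad \rho\, r\big(x,y^*_{\rho,\sigma}(x)\big)\le\kappa(G_f+\sigma D_Y). \tag{4}$$

The last estimate bounds the penalty multipliers at every $x$, whether or not $x$ is nearly stationary.

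## 3. Dimension-Free Lipschitz Estimate

The proof of Theorem 2.4 uses a packing argument in $\mathbb R^n$, so its constant depends on $n$. Away from the boundary of $X$, a maximum principle removes this dependence. Proofs are in Appendix B.

**Theorem 3.1.** *Let $\bar y\in\Theta(\bar x)$, $B_R(\bar x)\subset X$, and $\operatorname{dist}(\bar y,\Theta(x))\le D$ on $B_R(\bar x)$. Suppose that $J_xc$ is $L$-Lipschitz on $X\times Y$. Suppose also that, for some $\tau>0$, we have $s\ge1/\mu$ at all points of $B_R(\bar x)\times(Y\cap B_D(\bar y))$ with $0<r\le\tau$. Put $H:=\mu L(D+R)$. Then, for all $x\in B_R(\bar x)$,*

$$\operatorname{dist}(\bar y,\Theta(x))\le\Big[\big(1+\max\{D/R,\,H\}\big)e^H-1\Big]\,\|x-\bar x\|. \tag{5}$$

One may always take $D=\operatorname{diam}Y$, and GPŁCQ with constant $\gamma$ gives $\mu=\sqrt2\gamma$. For $L=0$, the constant in (5) is $D/R$, the classical one for convex graphs. In general the exponential factor is necessary, and the coefficient of $H$ in the exponent cannot be lowered.

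**Proposition 3.2.** *For every $T\ge3$ there is an instance with $n=1$, $m=3$, $f=y_1$, and one bilinear and two affine constraints, for which GPŁCQ holds at every feasible pair. At some feasible pair $(\bar x,\bar y)$, Theorem 3.1 applies with $L=1$, $R=1/2$, $D=T+2$ and $T\le H\le T+6$, while*

$$\limsup_{x\to\bar x}\frac{\operatorname{dist}(\bar y,\Theta(x))}{|x-\bar x|}\ \ge\ |\varphi'(\bar x)|\ \ge\ e^{H-8}.$$

At the boundary, no bound in terms of $\mu,G,L$ and the diameters alone is possible.

**Proposition 3.3.** *For every $n\ge2$ there is an affine system on a box $X\subset\mathbb R^n$ of diameter at most $2$, with $Y=[0,2]$, $G\le7$, and $s\ge\sqrt3/2$ at all infeasible points, for which the Lipschitz modulus of $\Theta$ is at least $2^n$.*

Our upper bound at the boundary is doubly exponential in $n$. We do not determine the exact dependence on $n$.

## 4. Examples: Necessity of the Hypotheses

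In all four examples $f=y$ and $x^*=0$.

**Approachability.** Take $X=[0,1]$, $Y=[0,2]$ and $c=x(y-1)$, as in Cao et al. (2026, Remark 3.5). GPŁCQ holds at $(0,2)$, but $\Theta(x)=[0,1]$ for $x>0$, so the uniform error bound fails there. The set $\{2\}$ is not approachable. In agreement with Theorem 2.4, GPŁCQ fails elsewhere on $\{0\}\times\Theta(0)$, namely at $(0,1)$.

**Convexity in $y$.** Take $X=Y=[-1,1]$ and $c=y^3-x$. GPŁCQ holds on $\{0\}\times\Theta(0)$ because $\nabla_xc=-1$. Yet $\varphi(x)=x^{1/3}$.

**Nonempty inner problems.** Take $X=Y=[-1,1]$ and $c=y^2-x$, so that $\Theta(x)=\emptyset$ for $x<0$. GPŁCQ holds at $(0,0)$ and $\Theta(0)=\{0\}$. However, $\operatorname{dist}(y,\Theta(0))=\sqrt{r(0,y)}$.

**The minimax sign.** Take $X=[0,1]^2$, $Y=[0,1]$ and $c=x_1y-x_2$. Raising $x_2$ restores feasibility, so (3) holds everywhere with $\kappa'=1$. Yet $\varphi(0,0)=1$ and $\varphi(t,0)=0$ for $t>0$. Hence Corollary 2.5 fails at boundary points. GPŁCQ detects this instability, since $s((t,0),t)=\sqrt2\,t$ for $0<t<1$.

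## A. Proof for Section 2

### A.1. Auxiliary Lemmas

We begin with the standard implications.

**Lemma A.1.** *At any feasible pair, the conditions of Definition 2.2 satisfy $3\Rightarrow4\Rightarrow1\Rightarrow2$.*

*Proof.* Assume condition 3, and let $r(x,y)>0$. Put $\hat y=\mathcal P_{\Theta(x)}(y)$, $y^+=\mathcal P_Y(y-\beta\nabla_yp)$ and $d=(y-y^+)/\beta$. The projection inequality gives

$$\langle\nabla_yp,y^+-\hat y\rangle\le\langle d,y^+-\hat y\rangle\le\langle d,y-\hat y\rangle\le\kappa r\|d\|.$$

Also $\langle\nabla_yp,y-y^+\rangle\le\beta Gr\|d\|$. By convexity of $r(x,\cdot)$,

$$r^2\le\langle\nabla_yp,y-\hat y\rangle. \tag{6}$$

Hence $r\le(\kappa+\beta G)\|d\|$, which is condition 4. The implication $4\Rightarrow1$ is immediate.

For a closed convex set $Z$, a point $z\in Z$ and $\nu\in\mathcal N_Z(z)$, we have $z=\mathcal P_Z(z+\beta\nu)$. Nonexpansiveness then gives $\|z-\mathcal P_Z(z+\beta v)\|\le\beta\operatorname{dist}(v,\mathcal N_Z(z))$ for every $v$. Since $\nabla p=r\nabla r$, GPŁCQ implies $r/\sqrt2\le\gamma rs$. This is condition 2 with $\mu=\sqrt2\gamma$. $\square$

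We next introduce a penalized distance. Fix $\bar y\in Y$, a closed convex set $C\ni\bar y$, and numbers $M\ge0$ and $\rho>0$. Define

$$q(y):=\big(\|y-\bar y\|^2+M^2\operatorname{dist}(y,C)^2\big)^{1/2},\qquad u(x):=\min_{y\in Y}\big(q(y)^2+\rho\,r(x,y)^2\big)^{1/2}. \tag{7}$$

The term containing $M$ serves only to keep the minimizer near $C$. When $M=0$, the function $-u^2/2$ equals, up to a constant, the smoothing $\varphi_{\rho,1}$ for the objective $\langle\bar y,y\rangle$.

The function $q$ is convex and $Q$-Lipschitz with $Q:=\sqrt{1+M^2}$. Its square is continuously differentiable and strongly convex. Hence the minimizer $y(x)$ in (7) is unique. The function $u$ is continuous, and

$$\max\big\{\|y(x)-\bar y\|,\ M\operatorname{dist}(y(x),C),\ \sqrt\rho\,r(x,y(x))\big\}\le u(x)\le\min_{\Theta(x)}q. \tag{8}$$

If $\bar y\in\Theta(x)$, then $u(x)=0$ and $y(x)=\bar y$. Otherwise $u(x)>0$. As $\rho\to\infty$, the accumulation points of $y(x)$ are feasible by (8), so $u(x)\to\min_{\Theta(x)}q$.

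We use Danskin's theorem in the following form (Bonnans & Shapiro, 2000, Theorem 4.13). If $E$ and $\nabla_xE$ are continuous and $Y$ is compact, then $\min_{y\in Y}E(\cdot,y)$ is differentiable wherever the minimizer is unique, with gradient $\nabla_xE$ at that minimizer.

**Lemma A.2.** *Let $x\in X$ with $u(x)>0$. Put $y=y(x)$ and $\ell:=\rho\,r(x,y)/u(x)$. Then $r(x,y)>0$, the gradient of $u$ at $x$ is $v:=\ell\,\nabla_xr(x,y)$, and*

$$u(x)\le\ell\,r(x,\bar y), \tag{9}$$

$$\ell^2s(x,y)^2\le\operatorname{dist}(v,\mathcal N_X(x))^2+Q^2. \tag{10}$$

*For every $x'\in X$,*

$$u(x')\ge u(x)+\langle v,x'-x\rangle-\ell\,\omega\big(\|(x'-x,\,y(x')-y)\|\big)\|x'-x\|. \tag{11}$$

*Finally, suppose that $x$ is a local maximizer of $u-K\|\cdot-\bar x\|$ on $X$ for some $\bar x$ and some $K\ge Q$, and that $s(x,y)\ge1/\mu$. Then*

$$\ell\le2\mu K. \tag{12}$$

*Proof.* If $r(x,y)=0$, then $\nabla_y(r^2)$ vanishes at $(x,y)$. So $y$ minimizes the convex function $q^2$ on $Y$, which forces $y=\bar y$ and $u(x)=0$. Hence $r(x,y)>0$, and the gradient formula follows from Danskin's theorem.

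Put $t=q(y)/u(x)\in[0,1]$ and $\lambda=\rho[c(x,y)]_+/u(x)$. Then $\|\lambda\|=\ell$ and $v=J_xc(x,y)^\top\lambda$. The function $tq+\lambda^\top c(x,\cdot)$ is convex. Its gradient at $y$ is that of $q^2+\rho r^2$ divided by $2u(x)$; this includes the case $q(y)=0$, in which $t=0$. Therefore $y$ minimizes this function on $Y$, and the minimum value is $u(x)$:

$$tq(y')+\lambda^\top c(x,y')\ge u(x)\qquad\text{for all }y'\in Y. \tag{13}$$

Taking $y'=\bar y$ gives (9). The optimality condition at $y$ gives $\ell\operatorname{dist}(-\nabla_yr,\mathcal N_Y(y))\le tQ\le Q$, which proves (10).

For $y'=y(x')$, the Cauchy–Schwarz inequality gives

$$tq(y')+\lambda^\top c(x',y')\le\frac{q(y)q(y')+\rho\,r(x,y)\,r(x',y')}{u(x)}\le u(x').$$

Subtracting (13), we get $u(x')-u(x)\ge\lambda^\top\big(c(x',y')-c(x,y')\big)$. Integrating $J_xc(\cdot,y')$ from $x$ to $x'$ and comparing it with $J_xc(x,y)$ yields (11).

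At the stated local maximizer, $\langle v,d\rangle\le K\|d\|$ for every direction $d$ tangent to $X$ at $x$. By Moreau's decomposition, $\operatorname{dist}(v,\mathcal N_X(x))\le K$. Now (10) gives (12). $\square$

### A.2. Linear Growth of the Penalized Distance

**Proposition A.3.** *Let $\bar y\in\Theta(\bar x)$ and $X_R:=X\cap B_R(\bar x)$. Suppose that $u\le D$ on $X_R$, and that $s(x,y(x))\ge1/\mu$ whenever $x\in X_R$ and $u(x)>0$. Then $u(x)\le K^*\|x-\bar x\|$ on $X_R$, where $K^*$ depends only on $n,\mu,G,\omega,D,R,M$.*

*Proof.* Set

$$A:=\max\{1,2\mu G\},\qquad K_j:=(1+16A^2)^j\max\{Q,D/R\}\quad(j\ge0).$$

Choose an integer $j_0\ge0$ such that

$$2\mu\,\omega\Big(4D\big(1-\tfrac1{2A}\big)^{j_0}\Big)\le\tfrac18. \tag{14}$$

Let $J:=j_0+\lceil(1+4A)^n\rceil$ and $K^*:=K_J$. Suppose that $u(x)>K^*\|x-\bar x\|$ for some $x\in X_R$.

**Step 1: Contact points.** For $0\le j\le J$, let $x_j$ maximize $u-K_j\|\cdot-\bar x\|$ on $X_R$. Write $a_j=\|x_j-\bar x\|$ and $u_j=u(x_j)$. The maximum is positive and $u(\bar x)=0$, so $0<a_j<D/K_j\le R$. Thus $x_j$ is a local maximizer on $X$.

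Let $\ell_j$ and $v_j$ be as in Lemma A.2. By (12), (9) and $r(x_j,\bar y)\le Ga_j$,

$$\ell_j\le2\mu K_j,\qquad\|v_j\|\le AK_j,\qquad K_ja_j<u_j\le AK_ja_j. \tag{15}$$

**Step 2: Separation of scales.** For $i<j$, the maximality of $x_i$ and (15) give

$$(K_j-K_i)a_j<u_j-K_ia_j\le u_i-K_ia_i\le AK_ia_i. \tag{16}$$

Since $K_j-K_i\ge16A^2K_i$, we obtain $a_j\le a_i/(16A)$. The middle inequality in (16) then gives

$$u_j\le u_i-\tfrac12K_ia_i\le\big(1-\tfrac1{2A}\big)u_i.$$

Hence $u_j\le D(1-\frac1{2A})^j$. By (8) and $K_j\ge1$, the point $(x_j,y(x_j))$ lies within $a_j+u_j\le2u_j$ of $(\bar x,\bar y)$. Combining (11), (14) and (15), we obtain

$$u(x')\ge u_j+\langle v_j,x'-x_j\rangle-\tfrac18K_j\|x'-x_j\| \tag{17}$$

for $j_0\le j\le J$ and $x'\in\{\bar x,x_{j_0},\dots,x_J\}$.

**Step 3: Separation of directions.** Put $e_j=(x_j-\bar x)/a_j$ and $w_j=v_j/K_j$, so that $\|w_j\|\le A$. Let $j_0\le i<j\le J$. Taking $x'=\bar x$ in (17) and using $u_j>K_ja_j$ gives

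$$\langle w_j,e_j\rangle\ge\tfrac78.$$

Taking $x'=x_i$, dropping $u_j$ and dividing by $K_ja_i$ gives

$$\langle w_j,e_i\rangle\le\frac{u_i}{K_ja_i}+\frac{Aa_j}{a_i}+\frac{a_i+a_j}{8a_i}\le\frac1{16}+\frac1{16}+\frac14=\frac38.$$

Therefore $\|e_j-e_i\|\ge1/(2A)$. By volume comparison, at most $(1+4A)^n$ unit vectors in $\mathbb R^n$ can be this far apart. We have found $J-j_0+1>(1+4A)^n$ of them, a contradiction. $\square$

### A.3. Proof for Theorem 2.4

By Lemma A.1, it suffices to deduce the uniform error bound from the slope condition on $\{x^*\}\times S$. By compactness there are $\delta,\mu>0$ such that

$$s(x,y)\ge1/\mu\quad\text{whenever }\|x-x^*\|\le\delta,\ \operatorname{dist}(y,S)\le\delta,\ r(x,y)>0. \tag{18}$$

**Step 1: Feasible base points.** Set

$$D=1+\operatorname{diam}Y,\qquad M=2D/\delta,\qquad C=\{y:\operatorname{dist}(y,S)\le\delta/2\}.$$

By approachability, there is $R\in(0,\delta/2]$ such that $\Theta(x)$ contains a point within $1/M$ of $S$ for every $x\in X\cap B_{2R}(x^*)$.

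Let $\bar x\in X\cap B_R(x^*)$ and $\bar y\in\Theta(\bar x)\cap C$. For $x\in X\cap B_R(\bar x)$, (8) gives $u(x)\le D$ and then $\operatorname{dist}(y(x),C)\le\delta/2$. So (18) supplies the hypothesis of Proposition A.3. Its constant $K^*$ is independent of $\rho$, $\bar x$ and $\bar y$. Letting $\rho\to\infty$, we obtain

$$\operatorname{dist}(\bar y,\Theta(x))\le K^*\|x-\bar x\| \tag{19}$$

for all such $\bar x$, $\bar y$ and $x$.

**Step 2: Infeasible base points.** Fix $y^*\in S$ and put $\eta=\min\{R/2,\ \delta/(4+4K^*)\}$. Let $\bar x\in X\cap B_\eta(x^*)$ and $\bar y\in Y\cap B_\eta(y^*)$, with $\bar y\notin\Theta(\bar x)$. We now use (7) with this $\bar y$ and with $M=0$. Write $u_\rho$ for the resulting function, and put $d(x)=\operatorname{dist}(\bar y,\Theta(x))$.

For $x\in X\cap B_\eta(\bar x)$, (19) at the base point $(x^*,y^*)$ gives $d(x)\le(1+2K^*)\eta$. Every point within $d(x)$ of $\bar y$ is therefore within $\delta/2$ of $y^*$, and so lies in $C$. This applies to $y(x)$, so (18) is available at $(x,y(x))$. It also applies to $\mathcal P_{\Theta(\bar x)}(\bar y)$, so (19) gives

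$$d(x)\le d(\bar x)+K^*\|x-\bar x\|.$$

Let $x_\rho$ maximize $u_\rho-(K^*+1)\|\cdot-\bar x\|$ on $X\cap B_\eta(\bar x)$. Since $u_\rho\le d$,

$$0<u_\rho(\bar x)\le u_\rho(x_\rho)-(K^*+1)\|x_\rho-\bar x\|\le d(\bar x)-\|x_\rho-\bar x\|.$$

As $u_\rho(\bar x)\to d(\bar x)$, we get $x_\rho\to\bar x$. Thus $x_\rho$ is a local maximizer on $X$ for large $\rho$. By (9) and (12),

$$u_\rho(\bar x)\le u_\rho(x_\rho)\le2\mu(K^*+1)\,r(x_\rho,\bar y).$$

In the limit, $\operatorname{dist}(\bar y,\Theta(\bar x))\le2\mu(K^*+1)\,r(\bar x,\bar y)$. This is the uniform error bound at $(x^*,y^*)$. $\square$

### A.4. Proof for Corollaries 2.5–2.7

Suppose that the uniform error bound holds at every point of $\{x^*\}\times S$, with $S$ compact. Then it holds with a single $\kappa$ on a neighborhood of that set. Consequently,

$$\operatorname{dist}(y,\Theta(x'))\le\kappa G\|x-x'\| \tag{20}$$

for $x,x'$ near $x^*$ and all $y\in\Theta(x)$ near $S$.

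*Proof for Corollary 2.5.* Let an infeasible point $z=(x,y)$ tend to a point of $\{x^*\}\times\Theta(x^*)$. Let $\hat z$ be a nearest point of $\Gamma$, and put $\lambda=[c(z)]_+/r(z)$. Since $\mathcal N_X(x)=\{0\}$,

$$r(z)\le\lambda^\top\big(c(z)-c(\hat z)\big)=\langle\nabla r(z),z-\hat z\rangle+o(\|z-\hat z\|)\le\big(s(z)+o(1)\big)\kappa'r(z).$$

The slope condition follows, and Theorem 2.4 applies with $S=\Theta(x^*)$. For $x$ near $x^*$, all of $\Theta(x)$ is near $S$. So (20) gives the Lipschitz property. $\square$

*Proof for Corollary 2.6.* In case 1, let $S$ be the compact convex set of inner maximizers at $x^*$. Suppose that $x_k\to x^*$ and that inner maximizers $y_k$ at $x_k$ converge to $y$. Then $y\in\Theta(x^*)$ and $f(x^*,y)=\lim\varphi(x_k)\ge\varphi(x^*)$, so $y\in S$.

Hence all inner maximizers approach $S$ as $x\to x^*$, and $S$ is approachable. By Theorem 2.4 we may apply (20) to an inner maximizer at $x$. This gives

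$$\varphi(x')\ge\varphi(x)-G_f(1+\kappa G)\|x-x'\| \tag{21}$$

for all $x,x'$ near $x^*$.

In case 2, Theorem 2.4 and (20) with $x=x^*$ show that $\varphi$ is lower semicontinuous at $x^*$. So case 1 applies. $\square$

*Proof for Corollary 2.7.* Under statement 1, Theorem 2.4 and compactness give the error bound, with one constant, on an open neighborhood of $\Gamma$. Outside it, $r$ is bounded away from zero, and $Y$ is bounded. This proves statement 2. The converse follows from Lemma A.1.

Under statement 2, (21) holds on all of $X$. Also $f(x,y)\le\varphi(x)+\kappa G_fr(x,y)$. Maximizing $\kappa G_fr-\rho r^2/2$ over $r$ gives the upper bound on $\varphi_{\rho,\sigma}-\varphi$ in (4), as well as statement 3. The lower bound follows by inserting an inner maximizer of (1) into (2).

Let $y=y^*_{\rho,\sigma}(x)$ and $\hat y=\mathcal P_{\Theta(x)}(y)$. By (6) and the optimality of $y$,

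$$\rho r^2\le\rho\langle\nabla_yp,y-\hat y\rangle\le\langle\nabla_yf-\sigma y,y-\hat y\rangle\le(G_f+\sigma D_Y)\kappa r.$$

This completes the proof of (4).

Finally, assume statement 3. For $y\in Y\setminus\Theta(x)$, put $\hat y=\mathcal P_{\Theta(x)}(y)$ and $b=(y-\hat y)/\|y-\hat y\|$. Then $\varphi(x)=\langle b,\hat y\rangle$, so $\|y-\hat y\|\le\rho r^2/2+\kappa^2/(2\rho)$. Taking $\rho=\kappa/r$ gives statement 2. $\square$

## B. Proof for Section 3

### B.1. Proof for Theorem 3.1

Use (7) with $M=0$ and $\rho>D^2/\tau^2$, and take $\omega(t)=Lt$. By (8), on $B_R(\bar x)$ we have $u\le D$, and $s(x,y(x))\ge1/\mu$ wherever $u(x)>0$. For $\varepsilon>0$ define

$$a(x)=\|x-\bar x\|,\qquad W=u+a,\qquad\Phi=\frac{W}{a+\varepsilon}\,e^{\mu LW}.$$

Note that $\mu LW\le H$. Let $x$ maximize $\Phi$ on $B_R(\bar x)$. We claim that, at $x$,

$$\frac W{a+\varepsilon}\le1+\max\{D/R,H\}. \tag{22}$$

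This is clear if $a=R$ or $u=0$. Otherwise $0<a<R$ and $\nabla\log\Phi(x)=0$, which reads

$$\nabla u(x)=(K-1)\frac{x-\bar x}a,\qquad K:=\frac W{(a+\varepsilon)(1+\mu LW)}.$$

If $K\le1$, then (22) holds. Suppose that $K>1$. By (10),

$$\ell\le\mu\sqrt{(K-1)^2+1}\le\mu K.$$

Apply (11) with $x'=\bar x$. Since $\|(x-\bar x,y(x)-\bar y)\|\le W$, we get $u\le(K-1)a+\mu KLWa$. Therefore

$$W\le Ka(1+\mu LW)=\frac a{a+\varepsilon}W<W,$$

a contradiction. This proves (22).

It follows that $W/(a+\varepsilon)\le\Phi\le(1+\max\{D/R,H\})e^H$ throughout the ball. Letting $\varepsilon\to0$ and then $\rho\to\infty$ gives (5). $\square$

### B.2. Proof for Proposition 3.2

**Construction.** Put $\eta=1/\sinh(T-1)<1/2$ and $N=4T^2$, and let

$$h(z)=\sqrt{z^2+\eta^2}-z\operatorname{arsinh}(z/\eta).$$

Then $h'(z)=-\operatorname{arsinh}(z/\eta)$, so $h$ is concave, and

$$h(z)-zh'(z)=\sqrt{z^2+\eta^2}. \tag{23}$$

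Since $2\sinh(T-1)\le\sinh T$, on $[-2,2]$ we have $|h'|\le T$ and $-T|z|\le h(z)\le\eta$. Write $(z,w)=(Ny_2,Ny_3)$ and define

$$X=[-1,1],\qquad Y=\{y\in\mathbb R^3:|y_1|\le T,\ |z|\le2,\ -3T\le w\le h(z)\},$$

$$c=\big(xy_1-w,\ N(z-x),\ N(x-z)\big).$$

The choice $y_1=-T\operatorname{sign}x$, $z=x$, $w=h(x)$ is feasible, so Assumption 2.1 holds. Since $J_xc=(y_1,-N,N)^\top$, we have $L=1$.

**The slope.** We show that $s\ge1-1/T$ whenever $0<r\le1$. Put $\alpha=[c_1]_+/r$ and $\theta=c_2/r$. Then $\alpha^2+\theta^2=1$ and $z-x=\theta r/N$, so $|z|<2$. Moreover,

$$\nabla_xr=\alpha y_1-N\theta,\qquad\nabla_yr=(\alpha x,\ N^2\theta,\ -N\alpha).$$

Every direction $d$ tangent to $Y$ at $y$ satisfies $-\langle\nabla_yr,d\rangle\le s\|d\|$. We may assume that $s<1$.

If $w<h(z)$, the tangent direction $(0,-N^2\theta,N\alpha)$ would give $s\ge N$. Hence $w=h(z)$, and the tangent directions $\pm(0,1,h'(z))$ give

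$$|N\theta-\alpha h'(z)|\le\frac{2T}N=\frac1{2T}. \tag{24}$$

It follows that $|\theta|\le1/(2T)$ and $\alpha\ge1-1/(2T)$. In particular $c_1=\alpha r$, and

$$zy_1-h(z)=r\big(\alpha+\theta y_1/N\big)>0. \tag{25}$$

By (23) and (25), $z(y_1-h'(z))>|z|$, so $|y_1-h'(z)|>1$. If $|x|<1$, then (24) gives

$$s\ge|\nabla_xr|\ge\alpha-\tfrac1{2T}\ge1-\tfrac1T.$$

If $|x|=1$, then $z$ has the sign of $x$, and (25) together with $h(z)\ge-T|z|$ excludes $y_1=-Tx$. So $(-x,0,0)$ is a tangent direction, and $s\ge\alpha\ge1-1/T$. By Theorem 2.4, GPŁCQ holds at every feasible pair.

**The modulus.** For $x>0$ we have $\varphi(x)=\min\{T,h(x)/x\}$. Take

$$\bar x=\eta,\qquad\bar y=\big(h(\eta)/\eta,\ \eta/N,\ h(\eta)/N\big).$$

Then $\bar y_1=\varphi(\bar x)=\sqrt2-\operatorname{arsinh}1\in(0,1)$, and $Y\subset B_{T+2}(\bar y)$. Theorem 3.1 applies with $R=1/2$, $D=T+2$ and $\mu=T/(T-1)$, which give $T\le H\le T+6$. By (23),

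$$-\varphi'(\bar x)=\sqrt2/\eta=\sqrt2\sinh(T-1)\ge e^T/5\ge e^{H-8}.$$

Since $\operatorname{dist}(\bar y,\Theta(x))\ge\varphi(\bar x)-\varphi(x)$, letting $x\downarrow\bar x$ completes the proof. $\square$

### B.3. Proof for Proposition 3.3

Let $X=\prod_{j=1}^n[0,4^{j-n}]$ and $Y=[0,2]$. With the convention $x_0=0$, define

$$c_j(x,y)=x_j+4x_{j-1}-2^{j-n}y,\qquad j=1,\dots,n.$$

Then $G\le7$, and $y=2$ is feasible for every $x\in X$.

At an infeasible point we therefore have $y<2$. With $\lambda=[c]_+/r$, we have $\partial r/\partial x_j\ge\lambda_j$ and $-\partial r/\partial y\ge\lambda_n$. Let $I=\{j<n:x_j=4^{j-n}\}$. The variable $y$ can be increased, and so can every $x_j$ with $j<n$ and $j\notin I$. Hence $s^2\ge\sum_{j\notin I}\lambda_j^2$.

For $j\in I$,

$$c_{j+1}-2c_j=x_{j+1}+2x_j-8x_{j-1}\ge0,$$

so $\lambda_j\le\lambda_{j+1}/2$. Thus $\sum_{j\in I}\lambda_j^2\le1/4$, and $s^2\ge3/4$.

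Finally, $0\in\Theta(0)$, whereas $\Theta(t,0,\dots,0)=[2^nt,2]$ for $0<t\le4^{1-n}$. The Lipschitz modulus of $\Theta$ is therefore at least $2^n$. $\square$
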